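# Order-Optimal Compact Forwarding of Function Chains in Symmetric NDN-based Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a computing network based on Named Data Networking (NDN), an interest packet names a chain of functions. A catalog of $F$ functions yields $F^K$ names of length $K$, and exact service discovery needs a table entry for each. We determine how well all these names can be forwarded with smaller tables, in static networks with symmetric link lengths and centralized preprocessing. For fixed integers $K$ and $\tau\ge2$, the optimal stretch of deterministic forwarding by name alone with $\tilde O(F^\tau)$-bit tables is $\Theta(\lceil K/\tau\rceil)$. The stretch does not depend on the network size, which enters the tables only through logarithms. Longest-prefix matching, in contrast, has stretch exponential in $K/\tau$. Our main tool is a sparse cover in which the usual overlap $n^{1/k}$ is replaced, up to logarithmic factors, by the $k$-th root of the number of services. We also show that, for long chains, constant stretch requires $F^{\Omega(K)}$-bit tables for all deterministic schemes, even with unbounded packet headers.

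## I. Introduction

Edge applications are increasingly assembled from reusable functions hosted at many nodes. NDN suits this setting because a request names what it needs and carries no address. For a single function, one table entry per node gives shortest routes, however large the network is. For function chains, Feng et al. [1] introduced a service discovery mechanism that gives each node the minimum *abstract distance* through a given chain. Their Service Discovery Assisted Dynamic Orchestration (SDADO) algorithm uses these distances to bias backpressure. Each chain, however, needs its own discovery and its own entries. If consumers compose chains freely, three questions follow: i) can a table polynomial in the catalog serve every chain; ii) how much longer must the routes become; iii) must the answer depend on the number $n$ of nodes?

Anycast routing for service chains is studied in [2]. In the related trip planning problem, always moving to the nearest instance has an exponential approximation ratio, whereas using the instances nearest to the origin has a linear ratio [3]. The second rule needs a memory of the origin, which a name does not provide. Sparse covers [4] and compact routing [5] supply reference points at stretch $O(k)$, but they put a factor $n^{1/k}$ into the tables. For vertex-labeled graphs, distance oracles and spanners are known in which $n^{1/k}$ is replaced by the $k$-th root of the number of labels [6]–[8]. These handle one label at a time and bound only the total size. We are not aware of an earlier table-size versus stretch trade-off for chains.

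The closest construction is Chechik's vertex-label spanner [7], from which we take the split into sparse regions and dense Voronoi cells. Its paths to labels may pile up at one node. This is harmless for a spanner but not for a forwarding table, and the new step here is to bound the overlap at every node.

Our contributions are as follows: i) we construct *catalog covers*, with radius blow-up $2k$ and overlap $O(N^{1/k}\log^2n)$ for $N$ services; ii) we use them to forward by name alone with stretch linear in the chain length and independent of $n$; iii) we prove a lower bound of the same order, and a weaker one that holds with unbounded headers.

Section II gives the model. Sections III and IV describe the covers and the forwarding algorithm. Section V states the guarantees, Section VI compares them with alternatives, and Section VII concludes.

## II. System Model

### A. Network and Service Model

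The network is a connected graph with $n\ge2$ nodes. Abstract lengths are quantized as in [1], so each link has an integer length $l_{ij}\in[1,W]$. We assume $l_{ij}=l_{ji}$.

The catalog has $F\ge2$ functions, with data producing counted as a function. A node may host any set of functions, each with an integer processing length in $[0,W]$.

A *name* $w=f_1\cdots f_K$ lists functions in the order in which the interest commits them. A *route* for $w$ from $v$ is a walk from $v$ along which $f_1,\dots,f_K$ are committed in order at nodes hosting them. Its length is the sum of its link and processing lengths, and the data packet retraces it. The minimum length $L_v(w)$ is the minimum abstract distance of [1], without a hop limit. Guarantees concern names with $L_v(w)<\infty$.

### B. Forwarding Model

A scheme preprocesses the network and gives each node a table of $M$ bits. A fixed deterministic rule then chooses each action: forward on a face, or commit the next function. Face numbers come with the network.

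- In a *name-only* scheme, the rule reads only the local table and the uncommitted part of the name.
- In an *$H$-bit* scheme, it may also read the full name and the incoming face. It may read and rewrite an $H$-bit header, initially zero.

A scheme has *stretch* $s$ on names of length $K$ if, for every such $w$ and every $v$, it produces a route of length at most $sL_v(w)$. The notation $\tilde O$ hides factors polylogarithmic in $nWF$ and constants depending on fixed parameters.

## III. Service Discovery over Catalog Covers

Fix a scale $r\ge0$ and an integer $k\ge1$, and put $R=(2k-1)r$. Let $B(u)$ be the set of nodes within distance $r$ of $u$. Each node $u$ has a set $A(u)$ of *colors*, out of $N$ colors in total. Colors will represent the chain segments available near $u$.

A *cluster* $(C,z)$ is a node set $C$ with a center $z\in C$. We write $d_C$ for distance in the subgraph induced by $C$. The cluster *serves* $v$ if

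1. $v\in C$ and $d_C(z,v)\le R$, and
2. each color of $A(v)$ belongs to $A(u)$ for some $u$ with $B(u)\subseteq C$ and $d_C(z,u)\le R$.

A *catalog cover* is a family of clusters that serves every node. If each node has a private color, every ball must lie in a cluster, as in [4]. With fewer colors, one node's ball can stand in for another's.

We repeat Algorithm 1, with $\beta=(2N)^{1/k}$, until all nodes are served.

**Algorithm 1: One round on the set $Y$ of unserved nodes**

1. Set $Q\gets Y$. While $Q\ne\emptyset$:
   - Choose a node $z$ maximizing $a=|X_1|$, where $X_1=\{u\in Q:z\in B(u)\}$.
   - For $1\le j<k$, let $X_{j+1}$ consist of the $u\in Q$ whose ball meets the ball of a node of $X_j$.
   - If $|X_{j+1}|\le\beta|X_j|$ for some $j<k$, record the *sparse cluster* $(\bigcup_{u\in X_j}B(u),z)$ and delete $X_{j+1}$ from $Q$.
   - Otherwise put $i=\lfloor\log_2a\rfloor$, make $z$ a *level-$i$ center*, give level $i$ to the nodes of $X_k$, and delete them from $Q$.
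2. If at most half of $Y$ has a level, output the sparse clusters and end the round.
3. Otherwise, for each level $i$ in use:
   - Build a shortest-path forest joining every node to a nearest level-$i$ center.
   - Make each level-$i$ node a *delegate*, independently with probability $p_i=\min\{1,\beta/2^i\}$.
   - For each tree, output a cluster centered at its root. It consists of the tree and the balls of the level-$i$ delegates in that tree.

## IV. Catalog Cover Assisted Forwarding (CCAF)

Fix integers $t,k\ge1$ and $\epsilon\in(0,1]$, and put $D=(t+1)nW$. A *block* is a name of length between $1$ and $t$. The blocks are our colors, so $N\le2F^t$.

The scales are $r=0$ and the powers of $1+\epsilon$ in $[1,(1+\epsilon)D]$. At each scale we build a catalog cover for

$$A(u)=\{b:L_u(b)\le r\}.\tag{1}$$

For a cluster $(C,z)$, a node $x\in C$ and a block $b$, define two distances:

- $g_C^{\rm open}(x,b)$ is the minimum length of a route for $b$ from $x$ inside $C$.
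- $g_C^{\rm ret}(x,b)$ is the same minimum when the walk must afterwards continue, inside $C$, to $z$.

Both come from the distance recursion of [1, Algorithm 1], run inside $C$. For each cluster containing it and each block, node $x$ stores its two distances, the first action of a walk attaining each, and the two distances of the center.

Cut a name $w$ of length $K$ into $c=\lceil K/t\rceil$ blocks $b_1,\dots,b_c$, all of length $t$ except possibly the first. Committing functions never moves the remaining cuts. Let $g_C^{(i)}$ mean $g_C^{\rm ret}$ for $i<c$ and $g_C^{\rm open}$ for $i=c$. Define

$$\Phi_C(x,w)=g_C^{(1)}(x,b_1)+\sum_{i=2}^c g_C^{(i)}(z,b_i),\qquad \hat L_x(w)=\min_{C\ni x}\Phi_C(x,w).\tag{2}$$

The minimum ranges over the clusters of all scales. Both quantities are zero for the empty name.

**Algorithm 2: CCAF at node $x$, for an interest with remaining name $w$**

1. Find a cluster $C$ attaining $\hat L_x(w)$.
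2. Take the action stored with $g_C^{(1)}(x,b_1)$.

Successive nodes may choose different clusters, so the packet need not remember one.

## V. Algorithm Analysis

We first bound the overlap of the covers, and then derive the guarantees and their converses.

**Lemma 1.** *For all $r$, $k$ and color sets $A(u)$, there is a catalog cover in which each node lies in $O(N^{1/k}\log^2n)$ clusters. It can be found in expected time polynomial in $n$, $N$ and $k$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *CCAF is a name-only scheme with tables of*

$$O\big(\epsilon^{-1}F^{t+t/k}\log^2n\,\log^2D\big)$$

*bits. Simultaneously for all $K$, its stretch on names of length $K$ is at most $(1+\epsilon)(4k\lceil K/t\rceil-1)$.*

*Proof.* See Appendix B. ∎

Taking $t=1$ gives stretch $O(kK)$ with $\tilde O(F^{1+1/k})$ bits, and stretch $O(K\log F)$ with $\tilde O(F)$ bits. A short label in the packet removes the factor $F^{t/k}$.

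**Theorem 2.** *For fixed $t$ and $\epsilon$, there is an $H$-bit scheme with $H=t\log_2F+O(\log\log D)$, tables of $\tilde O(F^t)$ bits, and stretch at most $(1+\epsilon)(4\lceil K/t\rceil-1)$ for all $K$.*

*Proof.* See Appendix C. ∎

The lower bounds already hold on *unit stars*, which are stars with unit link lengths and zero processing lengths.

**Theorem 3.** *Let $1\le t<K\le F$, $c=\lceil K/t\rceil$, $q=\lfloor F/K\rfloor$ and $S=2\big((t+1)2^H\big)^{c-1}$. Suppose an $H$-bit scheme has stretch below $2c-1$ on names of length $K$, in all unit stars with $Sq^t$ leaves. Then $M\ge q^{t+1}$. For name-only schemes the same holds with $S=2K$.*

*Proof.* See Appendix D. ∎

For name-only schemes this bound is $\Omega(nF/K^2)$. To beat stretch $2c-1$, one node needs a table within a factor $O(K^2)$ of a complete registry of which node hosts which function. The case $t=K-1$ shows that stretch below $3$ requires $\lfloor F/K\rfloor^K$ bits, so per-chain tables cannot be substantially compressed at that accuracy.

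**Corollary 1.** *Fix integers $K,\tau\ge1$. Consider schemes whose tables have $\tilde O(F^\tau)$ bits for all catalogs and networks.*

1. *If $\tau\ge2$, the optimal name-only stretch is $\Theta(\lceil K/\tau\rceil)$, with absolute constants.*
2. *With headers of $O(\log F+\log\log D)$ bits, the infimum of the achievable stretch lies between $2\lceil K/\tau\rceil-1$ and $4\lceil K/\tau\rceil-1$.*

*Proof.* For the upper bounds, use Theorem 1 with $k=1$ and $t=\lfloor\tau/2\rfloor$, and Theorem 2 with $t=\tau$. The lower bounds are trivial if $\tau\ge K$. Otherwise use Theorem 3 with $t=\tau$ and $H=O(\log F)$. Its stars have size polynomial in $F$, so on them $\tilde O(F^\tau)=o(q^{\tau+1})$. ∎

With long headers, a packet could look up directories stored at other nodes. Even then, the exponent must grow linearly with $K$ if the stretch is to stay constant.

**Theorem 4.** *Fix integers $p\ge2$, $t\ge1$ and $K\ge4p^2t$. A deterministic scheme with unbounded headers and stretch below $2p-1$ on names of length $K$ needs $M=\Omega(F^t)$, as $F\to\infty$, on unit stars with $O(F^{2t})$ nodes.*

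*Proof.* See Appendix E. ∎

Finally, the compressed distances cost no throughput.

**Corollary 2.** *Under the integrality condition of [1, Assumption 2], SDADO remains throughput optimal when $\hat L$ replaces $L$.*

*Proof.* We use the notation and Conditions 1)–4) of [1, Appendix A]. These conditions imply that a commodity $m$ assigned to link $(i,j)$ has $\Delta U^m_{ij}\ge[\max_{m'}\Delta U^{m'}_{ij}]^+-h_i$.

Suppose this maximum is at least $h_i$, and take a maximizer with the largest $\Delta\hat L$. It satisfies all four conditions and has $B^{\rm lb}=0\le B^{\rm ub}$, so the link is not left unassigned.

In every case the link's weight is within $h_i\bar C_{ji}$ of the max-weight value. A bounded additive error preserves the stability region of max-weight scheduling [9]. ∎

SDADO still keeps a queue for each active commodity. Our stretch bounds concern the routes of CCAF, and not the detours SDADO makes in response to backlogs.

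## VI. Comparative Results

The usual way to shrink an NDN table is longest-prefix matching. Here it means storing exact entries for blocks and following a shortest route for the next $t$ functions. To see that this fails, take a line with the consumer at $0$. Host all $K$ functions at $-(1+\eta)$, and also host the $i$-th group of $t$ consecutive functions at $2^i-1$. The packet always moves right. It travels $2^c-1$, while the optimum is $1+\eta$, for any small rational $\eta>0$. Scaling makes the lengths integers.

Table I collects the bounds. All entries are analytical.

**Table I. Forwarding all names of length $K$, with $c=\lceil K/t\rceil$**

| Scheme | Header | Table bits | Worst-case stretch |
|---|---|---|---|
| Discovery [1] for every chain | none | $\tilde O(F^K)$ | $1$ |
| Longest-prefix matching | none | $\tilde O(F^t)$ | $\ge 2^c-1$ |
| Algorithm 2 on the covers of [4] | none | $\tilde O(F^tn^{1/k})$ | $O(kc)$ |
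| Theorem 1 | none | $\tilde O(F^{t+t/k})$ | $\le(1+\epsilon)(4kc-1)$ |
| Theorem 2 | short label | $\tilde O(F^t)$ | $\le(1+\epsilon)(4c-1)$ |
| Any scheme (Corollary 1) | none or short label | $\tilde O(F^t)$ | $\ge2c-1$ |

Some symmetry is necessary. If $l_{ij}\le\gamma l_{ji}$ on all links, using the larger of the two lengths multiplies our stretch bounds by at most $\gamma$. Without such a bound, make the return links in Appendix D very long and take $t=K-1$. A second leaf visit then becomes unaffordable, so every fixed stretch requires $\lfloor F/K\rfloor^K$ bits.

## VII. Conclusions

In symmetric networks, all function chains can be forwarded by name with tables polynomial in the catalog and stretch independent of the network size. For integer table exponents $\tau\ge2$, the optimal stretch has order $\lceil K/\tau\rceil$.

Three questions remain open. We do not know whether name-only forwarding with $\tilde O(F)$ bits can reach stretch $O(K)$. For unbounded headers, our lower bound has order only $\sqrt{K/\tau}$. Finally, our covers are computed centrally, and we have not given a distributed construction.

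## Appendix A: Proof of Lemma 1

Call a round *sparse* if it ends at Step 2, and *dense* otherwise.

A shortest path from $u$ to a node of $B(u)$ stays inside $B(u)$. By induction on $j$, each $u\in X_j$ is therefore joined to $z$ by a path of length at most $(2j-1)r$ inside $\bigcup_{u'\in X_j}B(u')$.

**Sparse rounds.** A sparse cluster serves every node of its set $X_j$, using that node's own ball. These nodes are at least a $1/\beta$ fraction of the deleted set $X_{j+1}$. No ball of a node remaining in $Q$ meets the cluster, so the sparse clusters of one round are disjoint. A sparse round thus serves at least $|Y|/(2\beta)$ nodes and adds at most $1$ to each overlap.

**Dense rounds: progress.** Let $n_i$ be the number of level-$i$ nodes. Each level-$i$ center accounts for $|X_k|\ge\beta^{k-1}2^i$ of them. The level-$i$ forest therefore has at most

$$\frac{n_i}{\beta^{k-1}2^i}\tag{3}$$

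trees. Every level-$i$ node is within $R$ of some level-$i$ center, and hence within $R$ of its root along its tree. It is served if each of its colors is held by a level-$i$ delegate in that tree.

If $p_i=1$, all level-$i$ nodes are served. Otherwise, consider a color held by exactly $m$ level-$i$ nodes of a tree. The expected number of these nodes left without a delegate for that color is $m(1-p_i)^m\le1/(ep_i)$. Summing over colors and trees, the expected number of unserved level-$i$ nodes is at most

$$\frac{n_i}{\beta^{k-1}2^i}\cdot N\cdot\frac{2^i}{e\beta}=\frac{n_i}{2e}.$$

By Markov's inequality, with probability at least $1-1/e$ the round serves at least half of the nodes with a level. This is at least $|Y|/4$ nodes.

**Dense rounds: overlap.** Fix a node $x$. It lies in one tree per level, and there are at most $1+\log_2n$ levels.

It remains to count delegates whose ball contains $x$. List the nodes $u$ that have a level and satisfy $x\in B(u)$ as $u_1,u_2,\dots$, in reverse order of deletion from $Q$. At the start of the iteration deleting $u_j$, all of $u_1,\dots,u_j$ were in $Q$. The node $x$ was a candidate for $z$, so that iteration had $a\ge j$. Hence the level $i$ of $u_j$ satisfies

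$$2^i>j/2.\tag{4}$$

This is the charging argument familiar from greedy set cover [10].

By (4), $u_j$ is a delegate with probability at most $2\beta/j$. The number $Z_x$ of delegates among the $u_j$ has mean at most $2\beta(1+\ln n)$. For a sum $Z$ of independent $[0,1]$-valued variables, the Chernoff bound [11] gives

$$\Pr[Z>y]\le2^{-y}\qquad\text{whenever }y\ge6\,\mathbb E Z.\tag{5}$$

With probability at least $0.99$, therefore, $Z_x\le12\beta(1+\ln n)$ for all $x$. We resample the delegates until this event and the progress event both hold. This takes a constant expected number of trials.

**Total.** The progress bounds allow $O(\beta\log n)$ sparse rounds and $O(\log n)$ dense rounds. Each dense round adds $O(\beta\log n)$ to each overlap. The total is $O(\beta\log^2n)$, and $\beta\le2N^{1/k}$. ∎

## Appendix B: Proof of Theorem 1

**Table size.** Every finite stored distance consists of at most $t+1$ shortest paths and $t$ processing lengths, so it is at most $D$. An entry thus takes $O(\log D)$ bits. There are $O(\epsilon^{-1}\log D)$ scales. At each scale, Lemma 1 puts a node in $O(F^{t/k}\log^2n)$ clusters, with $O(F^t)$ entries each.

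**The route has length at most $\hat L_v(w)$.** We show that an action of length $l$ lowers $\hat L$ by at least $l$. Suppose node $x$ selects $(C,z)$ for the remaining name $w$. After the action the packet is still in $C$, so it suffices to show that $\Phi_C$ drops by at least $l$.

If the action does not complete $b_1$, it is the first step of an optimal walk for the first term of (2). That term drops by $l$, and the others do not change.

If the action completes $b_1$ and $c=1$, then $\Phi_C$ drops from $l$ to $0$.

If it completes $b_1$ and $c>1$, put $w'=b_2\cdots b_c$. Then

$$\Phi_C(x,w)-l=d_C(x,z)+\sum_{i=2}^c g_C^{(i)}(z,b_i)\ \ge\ \Phi_C(x,w'),$$

because $g_C^{(2)}(x,b_2)\le d_C(x,z)+g_C^{(2)}(z,b_2)$.

Link lengths are at least $1$ and $\hat L\ge0$. Whenever $\hat L_v(w)$ is finite, the packet therefore completes a route of length at most $\hat L_v(w)$.

**Bound on $\hat L_v(w)$.** Omitting commitments from a route cannot lengthen it, so

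$$\rho:=\max_iL_v(b_i)\le L_v(w).$$

Since $\rho$ is an integer in $[0,D]$, some scale satisfies $\rho\le r\le(1+\epsilon)\rho$. At this scale every $b_i$ lies in $A(v)$. Let $(C,z)$ serve $v$.

For each $i$ there is a node $u$ with $L_u(b_i)\le r$, $B(u)\subseteq C$ and $d_C(z,u)\le R$. An optimal route for $b_i$ from $u$ stays in $B(u)$. Walking from $z$ to $u$ and following this route gives $g_C^{\rm open}(z,b_i)\le2kr$. Retracing the walk gives $g_C^{\rm ret}(z,b_i)\le4kr$. Together with $d_C(v,z)\le R$, this yields

$$\hat L_v(w)\le(2k-1)r+4kr(c-1)+2kr=(4kc-1)r\le(1+\epsilon)(4kc-1)L_v(w).\qquad∎$$

## Appendix C: Proof of Theorem 2

At each scale, run Algorithm 1 with $k=1$ and the colors (1). Every node of $Y$ receives a level and is within $r$ of its root, and (3) and (4) hold. We change the sampling so that a delegate handles only a limited number of colors.

**Sampling.** Put $p_i=\min\{1,4N/2^i\}$ and $q_i=\lceil4N/2^i\rceil$. Then $4N/2^i\le p_iq_i\le8N/2^i$, and either $p_i=1$ or $q_i=1$.

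In each level-$i$ tree, scan the level-$i$ nodes in a fixed order, selecting each independently with probability $p_i$. A selected node *takes* as many of its colors as are still untaken in that tree, up to $q_i$ of them. A node now counts as served if all its colors end up taken in its tree.

Call a node *needy* if it has at least $q_i$ untaken colors when scanned. A node that is not needy is served, since $p_i=1$ or $q_i=1$. Each needy node takes $p_iq_i$ colors in conditional expectation. By (3), at most $Nn_i/2^i$ colors are taken in all level-$i$ trees together. The expected number of needy level-$i$ nodes is thus at most $n_i/4$. With probability at least $1/2$, at least half of $Y$ is served.

Fix $x$. The number of colors taken by nodes whose ball contains $x$ is at most the sum of $\min\{q_i,N\}$ over those of them that are selected. By (4), this sum has mean at most $16N(1+\ln n)$. Applying (5) to the sum divided by $N$, it is $O(N\log n)$ for all $x$ with probability at least $0.99$. We resample until both events hold. Then $O(\log n)$ rounds serve all nodes.

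**Circuits.** For each block $b$ taken by a node $u$, install a circuit. It runs from the root to $u$ along the tree, follows an optimal route for $b$, and retraces its steps to the root. Its length is at most $4r$, and its last commitment occurs within length $2r$.

In one round, a node lies on the tree parts of at most $N(1+\log_2n)$ circuits, and on the remaining parts of $O(N\log n)$ circuits. Each circuit takes $O(t)$ actions there.

Give each such action a locally numbered entry, which stores the action and the number of the next entry. Also give each node an entry pointing to its parent in each tree. A root's entry lists the first entry of each of its circuits, and every circuit ends at that root entry. Over all rounds and scales, a node has $O(\epsilon^{-1}tN\log^2n\log D)$ entries and list items. The header holds one entry number, with zero reserved for a new interest.

**Forwarding.** A consumer $v$ also stores every $L_v(b)$ and, for each scale, the entry of a tree that served it. It chooses $r$ as in Appendix B and sends the interest to that tree's root. The root reads the remaining name and launches the circuit of each block in turn. The length is at most $r+4r(c-1)+2r=(4c-1)r$. ∎

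## Appendix D: Proof of Theorem 3

Use the functions $(j,\alpha)$ with $j\in[K]$ and $\alpha\in[q]$. For $a=(a_0,\dots,a_t)\in[q]^{t+1}$, let $w(a)$ be the name whose $j$-th function is $(j,a_{j\bmod(t+1)})$.

The consumer is the hub of a star with leaves $(y,s)\in[q]^t\times[S]$. Each map $\sigma:[q]^{t+1}\to[S]$ defines a placement. For every $a$, the *home* leaf $((a_1,\dots,a_t),\sigma(a))$ hosts all functions of $w(a)$. Nothing else is hosted. Each $w(a)$ then has optimal length $1$.

Only the home leaf hosts $t+1$ consecutive functions of $w(a)$. Indeed, such a window contains every residue modulo $t+1$. If leaf $(y,s)$ hosts it, the nonzero residues force $y=(a_1,\dots,a_t)$. Residue zero then forces $s=\sigma(a)$.

A route with $m$ leaf visits has length $2m-1$. Stretch below $2c-1$ allows at most $c-1<K/t$ visits. Some visit therefore commits more than $t$ functions, and it must be a visit to the home leaf.

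Fix the hub's table and $a$. A visit to any other leaf has at most $E=(t+1)2^H$ outcomes, given by the number of commitments and the returned header. The earlier outcomes determine the hub's next choice. The home leaf thus belongs to a list, depending only on the table and $a$, of at most

$$1+E+\dots+E^{c-2}\le E^{c-1}=S/2$$

leaves. For a name-only scheme the hub has one choice for each remaining name, so the list has at most $K=S/2$ leaves.

One hub table is therefore valid for at most $(S/2)^{q^{t+1}}$ of the $S^{q^{t+1}}$ maps $\sigma$. At least $2^{q^{t+1}}$ different tables are needed. ∎

## Appendix E: Proof of Theorem 4

We reduce from lopsided set disjointness, as Andoni, Indyk and Pătraşcu do for near-neighbor search [12]. The final count is the richness argument of [13]. Implied constants depend on $K$, $p$ and $t$.

**Instance.** Put $G=2p$ and $m=4pt$. Choose a prime $q$ between $\frac12(F/K)^{1/G}$ and $(F/K)^{1/G}$. For large $F$ we have $q>K$. Let $\Pi$ be the set of polynomials over $\mathbb F_q$ of degree below $m$, and put $\Gamma=|\Pi|=q^m=\Theta(F^{2t})$.

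The functions are the pairs $(j,\alpha)\in[K]\times\mathbb F_q^G$, of which there are at most $F$. For $x\in\Pi^G$, the $j$-th function of the name $w(x)$ is $(j,(x_1(j),\dots,x_G(j)))$.

The consumer is the hub of a star with leaves $(g,y)\in[G]\times\Pi$. A placement is a tuple $T=(T_1,\dots,T_G)$ of subsets of $\Pi$. Leaf $(g,y)$ is *active* if $y\in T_g$, in which case it hosts every $(j,\alpha)$ with $\alpha_g=y(j)$. Other nodes host nothing. Say that $x$ *meets* $T$ if $x_g\in T_g$ for some $g$.

If $x$ meets $T$, the optimal length is $1$, so the scheme makes fewer than $p$ leaf visits. Some visit commits at least $K/p\ge m$ functions. For that leaf $(g,y)$, the polynomials $y$ and $x_g$ agree at $m$ points and are equal. Thus $x$ meets $T$ if and only if one of the first $p$ visited leaves is an active leaf of the form $(g,x_g)$.

**Protocol.** Alice holds $x$ and Bob holds $T$. Bob sends the hub's table, and Alice simulates the packet. In each of $p$ rounds she names the next leaf, and Bob returns its table and whether it is active. If the simulation has ended or failed, she names a fixed leaf. Finally she announces whether $x$ meets $T$.

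The header is never communicated. Alice sends $a=p\lceil\log_2(G\Gamma)\rceil+1$ bits, and Bob sends $b\le(p+1)(M+1)$ bits.

**Counting.** At least $2^{G\Gamma-G}$ placements have $|T_g|\le\Gamma/2$ for all $g$. Each is missed by at least $(\Gamma/2)^G$ inputs $x$. For fixed $T$, Alice's bits determine the transcript. Hence at least $(\Gamma/2)^G2^{-a}$ of these inputs share one transcript, which we assign to $T$.

Some transcript is assigned to at least $2^{G\Gamma-G-a-b}$ placements. The input pairs producing it form a product set $\mathcal X\times\mathcal T$ in which no $x$ meets any $T$.

Since $|\mathcal X|\ge(\Gamma/2)^G2^{-a}$, some coordinate $g$ takes at least

$$\nu=(\Gamma/2)\,2^{-a/G}=\Omega(\sqrt\Gamma)=\Omega(F^t)$$

values on $\mathcal X$. For every $T\in\mathcal T$, the set $T_g$ avoids these values, so $|\mathcal T|\le2^{G\Gamma-\nu}$. Comparing the two bounds on $|\mathcal T|$ gives $a+b+G\ge\nu$. As $a=O(\log F)$, we conclude that $M=\Omega(F^t)$. ∎

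## References

[1] H. Feng, Y. Zhang, S. Srikanteswara, M. Spoczynski, G. Arrobo, J. Zhu, and N. Himayat, "Optimal dynamic orchestration in NDN-based computing networks," arXiv:2208.03871, 2022.

[2] A. Wion, M. Bouet, L. Iannone, and V. Conan, "Distributed function chaining with anycast routing," arXiv:1810.03355, 2018.

[3] F. Li, D. Cheng, M. Hadjieleftheriou, G. Kollios, and S.-H. Teng, "On trip planning queries in spatial databases," in *Proc. SSTD*, 2005.

[4] B. Awerbuch and D. Peleg, "Sparse partitions," in *Proc. IEEE FOCS*, 1990.

[5] M. Thorup and U. Zwick, "Compact routing schemes," in *Proc. ACM SPAA*, 2001.

[6] D. Hermelin, A. Levy, O. Weimann, and R. Yuster, "Distance oracles for vertex-labeled graphs," in *Proc. ICALP*, 2011.

[7] S. Chechik, "Improved distance oracles and spanners for vertex-labeled graphs," in *Proc. ESA*, 2012; arXiv:1109.3114.

[8] O. Neiman and A. Spector, "Path-reporting distance oracles for vertex-labeled graphs," arXiv:2604.26451, 2026.

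[9] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[10] L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Math.*, vol. 13, 1975.

[11] D. Dubhashi and A. Panconesi, *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge Univ. Press, 2009.

[12] A. Andoni, P. Indyk, and M. Pătraşcu, "On the optimality of the dimensionality reduction method," in *Proc. IEEE FOCS*, 2006.

[13] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.
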